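# HOW OFTEN CAN THE COLOSSEUM BE SURPRISED? THE PRICE OF AN UNKNOWN SEGMENTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data stream switches among $k$ linear mechanisms, each with $d$ parameters, by an arbitrary hidden rule. Without noise, the Colosseum of Mechanisms (CoM) fits the past perfectly whatever that rule is. We ask how often the next observation can be a *surprise*, matching none of the fitted mechanisms. If the segmentation were revealed, the answer would be $kd$. Under every deterministic choice among CoM minimizers it is $\binom{d+k}{k}-1$, and fitting $K\ge k$ mechanisms still leaves at least $d(1+d/K)^{k-1}$. A suitable random choice brings it down to $2kd\ln 2k$. For large $d$ we prove that no forecaster improves on this order, so ignorance of the segmentation costs a factor $\Theta(\log k)$. For deterministic forecasters free to announce any $K$ numbers, we determine the optimal order for $K\ge k+k^{\varepsilon}$, and to within a factor $\log k$ for all $K$. At $K=k$ it is quadratic in $k$. These lower bounds rest on a capacity theorem: there are $\Omega(k^2d)$ design points at which $k$ mechanisms interpolate every response vector with entries in $\{1,\dots,k+1\}$.

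## 1 INTRODUCTION

In a noiseless linear multi-mechanism model, each response comes from one of $k$ unknown parameter vectors:

$$y_t\in\{x_t^\top\theta_1^*,\dots,x_t^\top\theta_k^*\},\qquad x_t\in\mathbb R^d,\quad t=1,2,\dots\tag{1}$$

The CoM framework (Anonymous, 2026) fits such data without modelling which mechanism is active. With $K\ge k$ fitted mechanisms, its objective after $t$ observations is

$$\ell_t(\theta)=\sum_{i\le t}\min_{j\le K}\,(y_i-x_i^\top\theta_j)^2 .\tag{2}$$

That paper shows that the minimum is zero under every switching rule and that the number of mechanisms does not enter the iteration count of its algorithm. It also reports out-of-sample errors, and it advises overshooting when $k$ is uncertain.

A perfect fit to the past leaves open what the missing segmentation costs on the next observation. We measure this cost by counting the observations that the current forecast fails to contain. Three routes are available, and their counts are very different.

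The first route is to refit deterministically. With $K=k$ its worst case is exactly $\binom{d+k}{k}-1$, however ties between minimizers are broken. Overshooting helps slowly (Theorems 2.1 and 3.2). When $d=k$, a polynomial count needs $K=\Omega(k^2/\log k)$, and $K=k^2$ suffices.

The second route is to draw a minimizer at random. This reaches order $kd\log k$, which we prove optimal among all forecasters (Theorem 4.2). The minimax out-of-sample error for independent data follows (Corollary 4.3).

The third route stays deterministic but announces $K$ numbers after seeing $x_t$, with no fitted mechanisms behind them. Up to a factor $\log k$, the optimal count is

$$kd\cdot\frac{K+1}{K+1-k}.$$

Here a small overshoot is effective, since $s<k$ surplus entries divide this expression by about $s+1$.

Several ingredients are classical. Multiplying the residuals into one polynomial is the device of Vidal et al. (2003), and the count $\binom{d+k}{k}-1$ is a Helly-type fact in another form (Lovász, 1977; Deza & Frankl, 1987). Hanneke et al. (2021) relate such Helly numbers to proper mistake bounds. Our overshoot bounds adapt the covering estimates of Bucić et al. (2021) from hypergraphs to hyperplanes. Our upper bounds use the weighted splitting method of Auer & Long (1999), and the order $kd\log k$ also appears in general closure bounds (Ghazi et al., 2021).

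List prediction for mixed regression was proposed by Ghosh et al. (2022), who give generalization bounds for independent data. Moran et al. (2023) characterize deterministic list mistake bounds by a Littlestone-type dimension, which Theorem 4.2 evaluates for model (1). Block & Simchowitz (2022) predict a single value, but assume smoothed covariates and a linear segmentation. Lower bounds of order $kd\log k$ are known for binary labelings by abstract $k$-fold unions (Eisenstat & Angluin, 2007) and by unions of halfspaces (Csikós et al., 2019). They do not transfer directly, because a list can contain both binary labels. For unrestricted forecasters in model (1), we know of no earlier lower bound beyond the parameter count $kd$. The capacity theorem that supplies one, Theorem 4.1, is our main contribution.

## 2 ESTABLISHMENT OF THE FORECASTING PROBLEM

Take two regression lines with intercepts, so that $k=d=2$. Draw four non-vertical lines in general position and mark their six crossings. No two lines pass through all six, so every fit misses a crossing, which can be the next observation. Yet any five crossings lie on two of the drawn lines. A model with four parameters can therefore be wrong five times.

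In general, we call a finite stream *admissible* if it satisfies (1) for some $\theta^*$. Nothing is assumed about the covariates or the switching. A forecaster knows $k$ and $d$. At time $t$ it sees the past and $x_t$, and announces at most $K$ numbers. It is *surprised* if $y_t$ is not among them. We study the smallest worst-case number of surprises over admissible streams in three classes:

- $S_{\rm fit}(K)$: deterministic forecasters that choose $\theta_1,\dots,\theta_K$ from the past alone and announce the values $x_t^\top\theta_j$.
- $S_{\rm list}(K)$: all deterministic forecasters.
- $S_{\rm rand}(K)$: all randomized forecasters, with surprises counted in expectation.

Thus $S_{\rm rand}\le S_{\rm list}\le S_{\rm fit}$. A *CoM forecaster* announces the values of a global minimizer of $\ell_{t-1}$ chosen before seeing $x_t$.

The benchmark is $kd$. If the active mechanism were disclosed after each round, each surprise would add an independent linear equation for one $\theta_j^*$, and at most $kd$ could occur.

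**Theorem 2.1 (Deterministic fits).** *For all $K\ge k\ge1$ and $d\ge1$,*

$$S_{\rm fit}(K)\ \ge\ (d+1)\frac{\binom{K+d}{k-1}}{\binom{K}{k-1}}-1\ \ge\ d\Big(1+\frac dK\Big)^{k-1}.\tag{3}$$

**Corollary 2.2.** *For $K=k$, every deterministic CoM forecaster has worst case exactly $S_{\rm fit}(k)=\binom{d+k}{k}-1$.*

So CoM is optimal among deterministic fits, and the optimum is exponential when $d=k$. Better optimization cannot help, since each fit already has zero loss. The proofs are in Section A.

## 3 SURPRISE ANALYSIS

### 3.1 Weighting the Minimizers

A *cell* is a product $A=A_1\times\dots\times A_k$ of nonempty affine subspaces of $\mathbb R^d$. It *predicts* $y$ at $x$ if, for some $j$, the map $\theta_j\mapsto x^\top\theta_j$ is constantly equal to $y$ on $A_j$. A cell predicts at most $k$ values at each $x$. Given $\lambda>k$, its weight is $\lambda^{\dim A}$.

**Algorithm 1** Weighted cells

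1. Start with the single cell $(\mathbb R^d)^k$.
2. On observing $(x_t,y_t)$, keep every cell that predicts $y_t$ at $x_t$.
3. Delete every other cell $A$. For each $j$ such that $x_t^\top\theta_j$ is nonconstant on $A_j$, insert a copy of $A$ with $A_j$ replaced by $\{\theta_j\in A_j:x_t^\top\theta_j=y_t\}$.

Cells are counted with multiplicity. Let $W_t$ be the total weight before round $t$, and let $\beta_t$ be the fraction of it that does not predict $y_t$.

**Lemma 3.1.** *Every point of every cell present before round $t$ has $\ell_{t-1}=0$. On an admissible stream, $W_1=\lambda^{kd}$ and*

$$1\le W_{t+1}\le\big(1-\beta_t(1-k/\lambda)\big)W_t.\tag{4}$$

### 3.2 From Weights to Forecasts

**Theorem 3.2 (Upper bounds).** *Let $K\ge k\ge1$ and $d\ge1$.*

*(a) With $\lambda=2k$, draw a cell in proportion to its weight and use any of its points. This randomized CoM forecaster has at most $2kd\ln 2k$ expected surprises.*

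*(b) With $\lambda=k+\sqrt{k(K+1)}$, announce the $K$ values predicted by the largest total weight. This gives*

$$S_{\rm list}(K)\le 2kd\,\frac{\ln(2K+2)}{\ln((K+1)/k)}.\tag{5}$$

*(c) For every integer $m\ge1$, some deterministic CoM forecaster with $K=mk$ gives*

$$S_{\rm fit}(K)\le 2kd\ln(2k)\binom{K+d}{d}^{1/m}\le 2kd\ln(2k)\,\Big[e\Big(1+\frac dK\Big)\Big]^k.\tag{6}$$

The proofs are in Section B.

**Remark 3.3 (How far to overshoot).** When $k\ge\ln d$, (3) and (6) give $S_{\rm fit}(K)^{1/k}=\Theta(1+d/K)$. At $K=kd$, the first bound in (6) is $O(k^2d\ln 2k)$. When $d=k$, (3) is at least $\exp(k(k-1)/2K)$, which is superpolynomial unless $K=\Omega(k^2/\log k)$.

## 4 CAPACITY CHARACTERIZATION

At $K=k$, bound (5) exceeds the parameter count by a factor of order $k\log k$. We now show that most of this excess is unavoidable.

Write $[n]=\{1,\dots,n\}$. For $n>k$, let the *capacity* $N(n)$ be the largest $N$ for which some design $x_1,\dots,x_N\in\mathbb R^d$ is admissible with **every** response vector in $[n]^N$. Repeating each basis vector $k$ times shows that $N(n)\ge kd$. Below, $c$ and $C$ are positive absolute constants.

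**Theorem 4.1 (Capacity).** *Let $n>k$ and $d\ge k^2$.*

*(a) $N(n)\ge c\,kd\,\dfrac{n}{n-k}$. In particular, $N(k+1)\ge c\,k^2d$.*

*(b) For every $\varepsilon\in(0,1]$ there is $c_\varepsilon>0$ such that*

$$N(n)\ge c_\varepsilon\,kd\,\frac{\ln 2n}{\ln(n/k)}\qquad\text{whenever } n\ge k+k^\varepsilon .$$

*For $n\ge2k$, part (b) needs only $d\ge k\ln k$.*

The design is a two-way table, on which a mechanism is a row effect plus a column effect. Consider $n=k+1$. We bundle the mechanisms in groups of four, and each row gives a group the effects $1,2,3,4$ in some order. A column that shifts a group rigidly makes it cover four consecutive responses, whatever that order is. Each column shifts all but three groups in this way, leaving only $O(1)$ responses uncovered. Hence only a fraction $O(1/k)$ of a row's entries constrain the orders. The row has about $k/4$ orders to choose, so it can have length of order $k^2$.

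For part (b), larger groups allow one row effect to fit about $\log k$ entries at once. Section C gives both constructions.

**Theorem 4.2 (Optimal counts).** *Let $K\ge k$. If $d\ge k\ln k$, then*

$$S_{\rm rand}(K)=\Theta\Big(kd\,\frac{\ln 2K}{\ln(2K/k)}\Big).\tag{7}$$

*If $d\ge k^2$, then*

$$c\,kd\,\frac{K+1}{K+1-k}\ \le\ S_{\rm list}(K)\ \le\ C\,kd\,\frac{K+1}{K+1-k}\,\ln 2k.\tag{8}$$

*If moreover $K\ge k+k^\varepsilon$, then (5) is sharp up to a factor depending only on $\varepsilon$.*

**Corollary 4.3 (Independent data).** *Let $K=k$, $d\ge k\ln k$ and $T\ge kd\ln 2k$. Over all i.i.d. streams satisfying (1), the minimax probability of a surprise at time $T$ is $\Theta(kd\ln(2k)/T)$.*

Both are proved in Section D.

## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates the explicit bounds for the overshoot suggested by Anonymous (2026), eight mechanisms in place of five. The entries are proved worst-case values, and no simulation is involved.

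**Table 1:** Surprises for $k=5$ and $d=100$.

| Forecaster | $K$ | Worst case |
|---|---|---|
| Segmentation disclosed | 5 | $\le 500$ |
| Deterministic CoM | 5 | $=96{,}560{,}645$ |
| Any deterministic fit | 8 | $\ge 7{,}732{,}408$ |
| Deterministic list | 5 | $\le 13{,}629$ |
| Deterministic list | 8 | $\le 4{,}917$ |
| Randomized CoM | 5 | $\le 2{,}303$ |

## 6 DISCUSSION

The CoM objective is the same under every switching rule, but its value as a forecaster depends on which minimizer is returned. In the worst case, a well-chosen random minimizer is optimal up to a constant, while every deterministic choice of $k$ mechanisms can be exponentially worse.

The results have three limits. The upper bounds assume no noise, although the lower bounds of Section 4 use integer responses and persist if residuals below $1/2$ are forgiven. The lower bounds of Section 4 need large $d$, and some such condition is necessary, since $S_{\rm fit}(k)=k$ when $d=1$. Finally, Algorithm 1 can take exponential time, and even finding one zero-loss fit is NP-hard (Yi et al., 2014).

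Two gaps remain open. We do not know whether $S_{\rm list}(k)$ needs the factor $\log k$ in (8). For fixed $k$, the bounds (3) and (6) also differ by a factor of order $1+d/K$.

## A PROOFS FOR DETERMINISTIC FITS

For a tuple $\theta$ of $K$ mechanisms, put $Q_\theta(x,y)=\prod_j(y-x^\top\theta_j)$. This is a nonzero form (homogeneous polynomial) of degree $K$ on $\mathbb R^{d+1}$, and it vanishes exactly on the observations that $\theta$ fits. The forms of degree $K$ make up a space of dimension $\binom{K+d}{d}$.

**Proof of Theorem 2.1.** We use the point configuration of Chung & Yao (1977). Take linear forms $h_1,\dots,h_{K+d}$ on $\mathbb R^{d+1}$, any $d+1$ of them independent. For each $d$-subset $I\subset[K+d]$, choose a point $p_I$ such that $h_a(p_I)=0$ exactly when $a\in I$.

The form $\prod_{a\notin I}h_a$ has degree $K$, is nonzero at $p_I$, and vanishes at every other $p_{I'}$. These $\binom{K+d}{d}$ forms are therefore a basis. It follows that no nonzero form of degree $K$ vanishes at every $p_I$.

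Choose coordinates $(x,y)$ so that the $y$-axis lies in no $\ker h_a$ and in no span of at most $d$ points $p_I$. Only finitely many proper subspaces must be avoided, so this is possible. Each of them then lies in a hyperplane not containing the $y$-axis, which is the graph of a mechanism.

In each round the forecaster commits to some $\theta$. Present a point $p_I$ with $Q_\theta(p_I)\ne0$, which is a surprise. Continue for $T=\lceil(d+1)/\pi\rceil-1$ rounds, where

$$\pi=\binom K{k-1}\Big/\binom{K+d}{k-1}.$$

A uniformly random set of $k-1$ of the hyperplanes $\ker h_a$ misses a given $p_I$ with probability $\pi$. Since $T\pi<d+1$, some such set misses at most $d$ of the presented points. One further mechanism fits those, so the stream is admissible. The second inequality in (3) follows from $1/\pi\ge(1+d/K)^{k-1}$. □

**Proof of Corollary 2.2.** At $K=k$, the middle term of (3) equals $\binom{d+k}{k}-1$.

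Conversely, let $Q_1,\dots,Q_S$ be the forms of a CoM forecaster's fits at its successive surprises. Then $Q_i$ is nonzero at the $i$-th surprise and zero at all earlier ones, while $Q_{\theta^*}$ is zero at all of them. Evaluating a linear relation at the surprises in order shows that $Q_1,\dots,Q_S,Q_{\theta^*}$ are independent. Hence $S+1\le\binom{d+k}{k}$. □

## B PROOFS FOR THE SURPRISE ANALYSIS

**Proof of Lemma 3.1.** Kept and inserted cells both predict $y_t$ at $x_t$, and each lies inside an earlier cell. The first claim follows by induction.

A deleted cell is replaced by at most $k$ cells, each of dimension one less. Its weight is thus multiplied by at most $k/\lambda$, which gives the upper bound in (4).

For the lower bound, we show that some cell always contains $\theta^*$. Suppose such a cell $A$ is deleted, and let $y_t=x_t^\top\theta_j^*$. Since $A$ does not predict $y_t$, the map $x_t^\top\theta_j$ is nonconstant on $A_j$. The copy inserted for $j$ contains $\theta^*$. Every cell has weight at least one. □

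**Proof of Theorem 3.2.** For $\lambda=2k$, (4) gives

$$\sum\nolimits_t\beta_t\le 2kd\ln2k.\tag{9}$$

*(a)* A surprise requires drawing a cell that does not predict $y_t$, which has probability $\beta_t$. Apply (9).

*(b)* Put $\alpha=k/(K+1)$, so that $1-k/\lambda=1/(1+\sqrt\alpha)$. Summed over all values, the predicting weight is at most $kW_t$. A value outside the top $K$ therefore has weight at most $\alpha W_t$. At a surprise, $\beta_t\ge1-\alpha$, and (4) gives $W_{t+1}\le\sqrt\alpha\,W_t$. The weight never increases, so $S$ surprises force $\alpha^{S/2}\lambda^{kd}\ge1$. Now use $\lambda\le2K+2$.

*(c)* Take $\lambda=2k$, $D=\binom{K+d}{d}$ and $\delta=D^{-1/m}$. Before round $t$, let $\theta$ be the random fit of part (a), and put

$$X=\{p\in\mathbb R^{d+1}:\Pr(Q_\theta(p)\ne0)<\delta\}.$$

Evaluations at points of $X$ are linear functionals on the forms of degree $K$. They are spanned by the evaluations at some $X_0\subseteq X$ with $|X_0|\le D$.

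The product of $m$ independent copies of $Q_\theta$ is nonzero at a given point of $X_0$ with probability below $\delta^m=1/D$. Some realization therefore vanishes on $X_0$, and hence on $X$. Use its $mk$ mechanisms, which have zero loss on the past. A surprise must lie outside $X$, so it has $\beta_t\ge\delta$. Now (9) gives the first bound in (6), and $D\le(e(K+d)/K)^K$ gives the second. □

## C PROOF OF THE CAPACITY THEOREM

### C.1 Reduction to One Row

Given column effects $v_1,\dots,v_R\in\mathbb R^k$, call a row $y\in[n]^R$ *solvable* if there is $u\in\mathbb R^k$ such that every column $l$ has $y_l=u_j+v_{lj}$ for some $j$.

**Lemma C.1.** *Suppose the column effects can be drawn at random so that each fixed row is solvable with probability greater than $1-1/R$. Then $N(n)\ge Rd/4$ for $d\ge2R$.*

*Proof.* In $\mathbb R^{2R}$, take the design points $e_i+e_{R+l}$ for $i,l\in[R]$, and fix any table of responses in $[n]^{R\times R}$. By a union bound, some draw makes all $R$ rows solvable, say by $u_1,\dots,u_R$. The mechanisms $\theta_j=(u_{1j},\dots,u_{Rj},v_{1j},\dots,v_{Rj})$ then fit the table.

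Copies of this design on disjoint coordinates can be fitted separately. Hence $N(n)\ge R^2\lfloor d/2R\rfloor\ge Rd/4$. □

The draw may depend on the responses, because it is part of the parameters. The design does not depend on them.

For an integer $g$, split the mechanisms into $m=\lfloor k/g\rfloor$ *groups* of size $g$, ignoring any remainder. A *slot* is an interval $ag+[g]$ with $a\in\{0,1,\dots\}$. A column *sends* a mechanism to that slot by giving it the column effect $ag$. If $u$ is a permutation of $[g]$ on a group, then sending the whole group to a slot covers every response in that slot.

### C.2 Proof of Part (a)

Put $s=n-k$, $g=4$ and $m=\lfloor k/4\rfloor$. If $m<20$ or $s>m/3$, then $n/s\le80$ and the bound $N(n)\ge kd$ suffices. Otherwise put

$$R=\lfloor m^2/(60s)\rfloor\ge k^2/(3000s).$$

The first $m+s$ slots contain $[n]$, because $n\le4m+3+s$.

**The columns.** Each column independently orders the $m$ groups and these $m+s$ slots uniformly at random. It divides the first $3s$ groups into $s$ triples and the first $4s$ slots into $s$ quadruples. Each group in the $i$-th triple sends one member to each slot of the $i$-th quadruple. The other $m-3s$ groups are sent whole, one to each of the other $m-3s$ slots.

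**One row.** Fix $y\in[n]^R$. We take $u$ to be a permutation of $[4]$ on every group. Call column $l$ *exposed* if $y_l$ lies in one of its quadruples. Every other column is fitted, whatever the permutations are.

A column is exposed with probability $4s/(m+s)\le4s/m$. Given that it is, the triple associated with $y_l$ is uniformly random. Each of its three groups has a member in the slot of $y_l$, and can fit $y_l$ by prescribing that member's row effect. So the row is solvable if the exposed columns can be matched to distinct groups from their triples.

**The matching.** The estimate follows the analysis of hashing with several choices (Fotakis et al., 2005). By Hall's theorem, if there is no matching, then for some $a\ge3$ there are $a+1$ exposed columns whose triples lie within a set of $a$ groups. Using $\binom pq\le(ep/q)^q$ and $4e^2<30$, the probability of this is at most

$$\sum_{a=3}^m\binom ma\binom R{a+1}\Big[\frac{4s}m\Big(\frac am\Big)^3\Big]^{a+1}\le\sum_{a=3}^m\Big(\frac{4e^2Rsa}{m^3}\Big)^{a+1}\le\sum_{a=3}^m\Big(\frac a{2m}\Big)^{a+1}.$$

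The last sum is at most $m^{-4}\sum_{a\ge1}a^42^{-a-1}=75/m^4<1/R$. Since $2R\le k^2\le d$, Lemma C.1 gives $N(n)\ge k^2d/(12000s)$. As $n\le2k$, this proves (a). □

### C.3 Fitting Many Columns with One Row Effect

The next lemma is a random covering argument in the spirit of Eisenstat & Angluin (2007).

**Lemma C.2.** *Let $h\ge g\ge4000$ be integers, and put*

$$\rho=\frac{\ln g}{2\ln(10^4h/g)},\qquad B=\frac{\rho g}{200}.$$

*Let $Z_{lj}$ be independent random variables, indexed by $j\in[g]$ and at most $B$ columns $l$, with $\Pr(Z_{lj}=u)=1/(6h)$ for each $u\in[h]$. With probability at least $1-e^{-g/312}$, there are distinct $u_1,\dots,u_g\in[h]$ such that every column $l$ has $Z_{lj}=u_j$ for some $j$.*

*Proof.* For $j=1,\dots,\lfloor g/2\rfloor$, reveal the variables $Z_{\cdot j}$. Choose an unused value $u_j\in[h]$ that matches the most remaining columns, and remove those columns. At least $h/2$ values are unused at each step. At the end, choose the other $u_j$ arbitrarily, keeping them distinct.

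When $b\ge1$ columns remain, put $\xi=\sqrt{b/B}\le1$ and $r=\lceil\rho\xi\rceil$. Call the step *successful* if it removes at least $r$ columns. Steps taken after all columns are removed also count as successful.

**A fixed unused value matches at least $r$ columns with probability at least $1/(6h)$.** This is clear if $r=1$. Otherwise $\rho\xi>1$ and $r\le2\rho\xi$, so

$$\frac br\ge\frac{g\xi}{400}\ge\frac{g}{400\ln g}\ge1 .$$

Form $r$ disjoint batches of $\lfloor b/r\rfloor\ge g\xi/800$ columns. Independently, each batch contains a match with probability at least $1-e^{-g\xi/(4800h)}\ge g\xi/(10^4h)$. All batches do so with probability at least

$$\exp\Big(-2\rho\,\xi\ln\frac{10^4h}{g\xi}\Big)\ge\exp\Big(-2\rho\ln\frac{10^4h}{g}\Big)=\frac1g\ge\frac1{6h}.$$

Here we used that $\xi\ln(A/\xi)$ increases on $(0,1]$ for $A\ge e$.

**Given the past, a step succeeds with probability at least $1/13$.** Let $Y$ count the unused values with at least $r$ matches, so that $\mathbb EY\ge1/12$. Given that one value has $i$ matches, the count for another is binomial with $b-i$ trials, which decreases stochastically in $i$. The indicators in $Y$ are therefore pairwise negatively correlated. Hence

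$$\Pr(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{\mathbb EY}{1+\mathbb EY}\ge\frac1{13}.$$

**Enough steps succeed.** The number of successes dominates a binomial variable with mean at least $g/39$. By Chernoff's bound, it is at least $g/78$ with probability at least $1-e^{-g/312}$. While columns remain, each success lowers $\xi$ by at least

$$\frac{r}{2\sqrt{bB}}\ge\frac{\rho}{2B}=\frac{100}g.$$

Since $\xi\le1$ initially, $g/78$ successes leave no column. □

### C.4 Proof of Part (b)

Let $k_0$ be sufficiently large in terms of $\varepsilon$. If $n>k^2$ or $k<k_0$, the ratio $\ln(2n)/\ln(n/k)$ is bounded in terms of $\varepsilon$, and $N(n)\ge kd$ suffices. Two cases remain.

**Case $2k\le n\le k^2$.** Apply Lemma C.2 with $g=k$ and $h=n$, and put $R=\lfloor B\rfloor$. Draw the $v_{lj}$ independently and uniformly from $\{-3n,\dots,3n-1\}$. For a fixed row, the variables $Z_{lj}=y_l-v_{lj}$ satisfy the hypothesis of the lemma. The row therefore fails to be solvable with probability at most $e^{-k/312}<1/R$.

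Here $R\ge c\,k\ln(2n)/\ln(n/k)$ and $2R\le k\ln k$. Lemma C.1 gives the claim for every $d\ge k\ln k$.

**Case $k+k^\varepsilon\le n<2k$.** Take $g=h=n-k$ and $m=\lfloor k/g\rfloor\ge k/(2g)$. The first $m+2$ slots contain $[n]$. With $B=g\ln g/(400\ln10^4)$ from Lemma C.2, put $R=\lfloor Bm^2/6\rfloor$.

Each column independently selects one group and three of these slots, uniformly at random. It sends the other $m-1$ groups whole to the other $m-1$ slots. Each member of the selected group independently picks one of the three slots, say $ag+[g]$, uniformly. It receives the column effect $ag+\zeta$, with an independent $\zeta$ uniform on $\{-g,\dots,g-1\}$.

Fix a row. *Assign* column $l$ to its selected group if $y_l$ lies in one of its three selected slots. Unassigned columns are fitted whenever $u$ is a permutation of $[g]$ on every group. The number of columns assigned to a given group is binomial with mean $3R/(m(m+2))\le B/2$. By Chernoff's bound, it exceeds $B$ with probability at most $e^{-B/6}$.

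Condition on each column's selected group and three slots. For an assigned column $l$ and a member $j$ of its group, put $Z_{lj}=y_l-v_{lj}$ if $j$ picked the slot of $y_l$, and $Z_{lj}=0$ otherwise. These variables are independent, and each value in $[g]$ has probability $\frac13\cdot\frac1{2g}$. For a group with at most $B$ assigned columns, Lemma C.2 thus provides a permutation fitting all of them, except with probability $e^{-g/312}$.

Since $g\ge k^\varepsilon$ and $k\ge k_0$, the row fails with probability at most

$$m\big(e^{-B/6}+e^{-g/312}\big)<k^{-2}\le1/R .$$

Finally, $2R\le k^2$ and $R\ge c\,\varepsilon k^2(\ln k)/g$, while $\ln(n/k)\ge g/(2k)$. Lemma C.1 completes the proof. □

## D FROM CAPACITY TO SURPRISES

**Proof of Theorem 4.2.** Present a design attaining $N(K+1)$ to a deterministic forecaster. At each point, choose a response in $[K+1]$ that it did not announce. The stream is admissible, so

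$$S_{\rm list}(K)\ge N(K+1).$$

Theorem 4.1 now gives the lower bound in (8) and the sharpness of (5). For the upper bound in (8), put $n=K+1$ in (5). If $n\le k^2$, use $\ln(n/k)\ge(n-k)/n$ and $\ln 2n\le 2\ln 2k$. If $n>k^2$, then (5) is at most $8kd$.

For a randomized forecaster, present a design attaining $N(2K)$, with independent uniform responses in $[2K]$. Each round is a surprise with probability at least $1/2$, and every realization is admissible. Averaging gives

$$S_{\rm rand}(K)\ge\tfrac12N(2K).$$

Theorem 4.1(b) with $\varepsilon=1$ yields the lower bound in (7). The upper bound is Theorem 3.2(a) for $K<2k$ and Theorem 3.2(b) for $K\ge2k$. □

**Proof of Corollary 4.3.** For the upper bound, draw $t$ uniformly from $[T]$ and use the fit of Theorem 3.2(a) built from the first $t-1$ observations. Its error on a fresh observation is the average of its surprise probabilities over $T$ rounds, which is at most $2kd\ln(2k)/T$.

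For the lower bound, take $N=\min\{N(2k),T\}\ge c\,kd\ln2k$ points of a design attaining $N(2k)$. Give them independent uniform responses in $[2k]$, fixed once and for all. Put mass $1/T$ on each resulting observation and the remaining mass on $(0,0)$. Every such distribution satisfies (1).

With probability $(N/T)(1-1/T)^{T-1}\ge N/(eT)$, time $T$ brings one of the $N$ indices for the first time. Its response is then independent of the forecast, and is missed with probability at least $1/2$. The minimax error is therefore at least $N/(2eT)$. □
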